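# A Sharp Size–Accuracy Law for Second-Order Points of Smooth Tight Inner Relaxations of MAP Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An inner relaxation of the MAP problem optimizes over a subset of the marginal polytope, and is tight if that subset contains the vertices. The worst-case quality of the points where local optimization can stop is determined here as a function of the number of parameters. The result covers all twice continuously differentiable, tight inner relaxations of binary pairwise models that are fixed before the weights are seen and whose domain is a manifold with corners. For every second-order stationary point to attain a fixed fraction $\alpha\in(0,1)$ of the optimal gain over a random labeling, $2^{(1-h((1+\sqrt\alpha)/2)+o(1))n}$ parameters are necessary and sufficient, where $n$ is the number of nodes and $h$ is the binary entropy. No complexity assumption is used. Within this class, no relaxation of subexponential size improves by a constant on the ratio $1/2$ of naive mean field for Max-Cut. Matching the Goemans–Williamson ratio takes more than $2^{0.65n}$ parameters, and any finite ratio for two-label metric labeling takes $2^{(1-o(1))n}$.

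## 1. Introduction

Computing the maximum a posteriori (MAP) labeling of a Markov random field amounts to maximizing a linear function over the marginal polytope. Convex relaxations enlarge the polytope and lose exactness. Ravikumar and Lafferty (2006) observed that one can shrink it instead, since any subset containing the vertices gives the MAP value exactly. Their quadratic program and its structured mean field extensions are relaxations of this kind. So is any sampler or quantum circuit that can output each labeling with certainty and is trained on the expected energy. The difficulty, as they pointed out, is non-convexity. This leaves open how much is gained by enlarging the family, when the optimization is only local.

Several lines of work bear on this question. Savage et al. (1976) showed that exact local search for the traveling salesman problem needs exponentially large neighborhoods. Levin et al. (2025) characterized when a smooth parametrization maps second-order points to stationary points. For Max-Cut, Lee et al. (2021) studied one family of commuting quantum circuits. They showed that $2^{n-1}-1$ parameters remove its local optima, and that polynomially many do not unless P = NP. Caramanis et al. (2023) obtained good landscapes of polynomial size using entropy-regularized samplers that never reach a vertex. Low-rank semidefinite programs also have good local optima (Mei et al., 2017), but they leave the marginal polytope. Unconditional size lower bounds are known for linear and semidefinite relaxations (Fiorini et al., 2015; Lee et al., 2015; Kothari & Lin, 2026). These concern convex programs, and do not give an exact exponent as a function of accuracy.

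In this paper, we determine that exponent for smooth tight inner relaxations of binary pairwise models, with accuracy measured at the worst second-order point. The optimum is attained by mixing naive mean field with a fixed list of random labelings. No architecture does asymptotically better, even one whose objective takes unlimited time to evaluate. The main step is a sharp matrix inequality for the Hessian at a vertex, proved with Fourier analysis and quantum entropy. Throughout, the relaxation does not depend on the weights, and its domain is a manifold with corners.

Section 2 fixes the definitions. Section 3 states and proves the trade-off. Section 4 treats Max-Cut, metric labeling, sparse graphs and larger label sets. Section 5 gives conditions under which the lower bound extends to true local maxima, to higher derivatives, and to families that only approach a vertex. Section 6 concludes.

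## 2. Notation and Background

Labelings are vectors $x\in\{\pm1\}^n$ with $n\ge3$. An *energy* is a function

$$f(x)=\theta_0+\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j=\theta_0+\theta\cdot\phi(x),$$

and the MAP problem is to maximize it. The marginal polytope $\mathcal M$ is the convex hull of the vectors $\phi(x)$. For $\mu\in\mathcal M$, the number $\theta_0+\theta\cdot\mu$ is the mean of $f$ under any distribution with moments $\mu$.

We write $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and $\bar x=\langle x,\mathbf 1\rangle$, and $xy$ for the coordinatewise product. Expectations over labelings are uniform, and logarithms are natural. Each coefficient of an energy is the mean of its product with a $\pm1$-valued function. Therefore

$$f\ge0\quad\Longrightarrow\quad\|\theta\|_1\le n^2\,\mathbb Ef. \tag{1}$$

### 2.1. Inner Relaxations

A *relaxation of size* $D\ge1$ is a $C^2$ map $\Phi:Z\to\mathcal M$, where $Z$ is a smooth $D$-dimensional manifold with corners. This means that each point of $Z$ has a chart in which it is the origin of $[0,\infty)^j\times\mathbb R^{D-j}$. Products of boxes, simplices and spheres qualify, as does any set defined by smooth constraints whose active gradients are linearly independent. The objective is

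$$F_f(z)=\theta_0+\theta\cdot\Phi(z).$$

The relaxation is *tight* if its image contains every vertex $\phi(x)$. The quadratic program of Ravikumar and Lafferty (2006) is the case $Z=[-1,1]^n$, $\Phi=\phi$.

In a chart as above, the origin is *stationary* if $\partial_iF_f\le0$ for $i\le j$ and $\partial_iF_f=0$ for $i>j$. It is a *second-order point* if, in addition, the Hessian in the last $D-j$ coordinates is negative semidefinite.

Corners can be removed by substituting $z_i=u_i^2$ for $i\le j$. This adjoins the diagonal block $(2\partial_iF_f)_{i\le j}$ to that Hessian. In these *local coordinates*, $u$ ranges over a neighborhood of $0\in\mathbb R^D$, and the second-order condition reads $\nabla F_f(0)=0$, $\nabla^2F_f(0)\preceq0$.

The *relative value* of a point $z$ for a nonconstant energy $f$ is

$$\frac{F_f(z)-\mathbb Ef}{\max f-\mathbb Ef}.$$

The *guarantee* of a relaxation is the infimum of the relative value over all nonconstant $f$ and all second-order points of $F_f$.

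## 3. The Size–Accuracy Trade-off

For $\alpha\in[0,1]$ let

$$R(\alpha)=\frac{1+\sqrt\alpha}2\log(1+\sqrt\alpha)+\frac{1-\sqrt\alpha}2\log(1-\sqrt\alpha)=\sum_{m\ge1}\frac{\alpha^m}{2m(2m-1)}.$$

This function is convex, with $R(0)=0$, $R(1)=\log2$ and $R'\ge1/2$. Throughout, $a=a(n,D)\in[0,1]$ is defined by

$$R(a)=\min\Big\{\frac{\log D}n,\ \log2\Big\}.$$

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold.*

*(a) For every $D\ge n+1$ there is a tight relaxation of size at most $D$ whose stationary points, for every nonconstant energy, have relative value at least $a-C(\log n)/n$.*

*(b) Every relaxation of size $D$ whose image contains at least one vertex has guarantee at most*

$$\min\Big\{a+Cn^{-1/3},\ \frac{8(1+\log D)}{n-2}\Big\}. \tag{2}$$

Thus the least size of a tight relaxation with a fixed guarantee $\alpha\in(0,1)$ is $e^{(R(\alpha)+o(1))n}$, which is the formula in the abstract. Part (a) uses only stationarity, so second-order information does not change the exponent.

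### 3.1. Codebook Relaxations

The construction adapts the covering argument for random access codes (Ambainis et al., 2002).

*Proof of Theorem 3.1(a).* Given $\mu_1,\dots,\mu_N\in\mathcal M$, define

$$\Phi(\pi,z)=\pi_0\,\phi(z)+\sum_{l=1}^N\pi_l\,\mu_l,$$

where $\pi$ is a probability vector and $z\in[-1,1]^n$. This relaxation is tight and has size $N+n$. Its objective is linear in $\pi$, so every stationary point is at least as good as every $\mu_l$.

Put $b=a-24(\log n)/n$. The choice $N=1$, $\mu_1=0$ gives relative value at least zero, which proves the claim if $b<4/n$ or $n$ is bounded. Otherwise let $m=\lceil n(1-\sqrt b)/2\rceil$ and $\rho=1-2m/n$, so that $0\le\sqrt b-2/n\le\rho\le\sqrt b$. Draw $N=D-n$ independent uniform labelings $c_l$, and set $\mu_l=\phi(c_l)$.

Fix a labeling $y$. We have $N\ge D/(n+1)$ and $nR(\rho^2)\le\log D-12\log n$. The expected number of codewords at Hamming distance exactly $m$ from $y$ is therefore

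$$N2^{-n}\binom nm\ge\frac{Ne^{-nR(\rho^2)}}{n+1}\ge\frac{n^{12}}{(n+1)^2}\ge2n^8.$$

Given their number, these codewords are independent and uniform on the Hamming sphere. A uniform point $c$ of the sphere satisfies $\mathbb Ec_i=\rho y_i$ and $\mathbb Ec_ic_j=\rho_2y_iy_j$ for $i\neq j$, where $\rho_2=(n\rho^2-1)/(n-1)\le\rho$.

By the Chernoff and Hoeffding bounds, all empirical first and second moments of these codewords are within $n^{-3}$ of their means, except with probability $e^{-n^8/4}+2n^2e^{-n^2/2}$. For large $n$, some codebook has this property for all $2^n$ choices of $y$.

Now let $\mathbb Ef=0$, write $f=f_1+f_2$ by degree, and let $y$ maximize $f$. Since $f(y)\ge f(-y)$, we have $f_1(y)\ge0$. Applying (1) to $f(y)-f$ gives $\|\theta\|_1\le n^2f(y)$. The average of $f$ over the codewords on the sphere around $y$ is thus at least

$$\rho f_1(y)+\rho_2f_2(y)-n^{-3}\|\theta\|_1\ge(\rho_2-1/n)f(y)\ge(b-O(1/n))f(y).$$

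Some codeword attains at least this value. □

### 3.2. Hessians at a Vertex

The lower bound uses only one property of the relaxation. A *pencil of size $D$ at $v$* is a linear map $H$ from energies to real symmetric $D\times D$ matrices such that $H[q]\succeq0$ whenever $q$ attains its minimum at $v$. A pencil vanishes on constants, and

$$q\le q'\ \text{ and }\ q(v)=q'(v)\quad\Longrightarrow\quad H[q]\preceq H[q']. \tag{3}$$

Let $d(x)=1-\langle x,v\rangle$.

**Lemma 3.2.** *Suppose $\Phi(0)=\phi(v)$ in local coordinates. Then $\nabla F_q(0)=0$ for every energy $q$, and $H[q]=\nabla^2F_q(0)$ is a pencil at $v$. Hence $0$ is a second-order point for $f$ exactly when $H[f]\preceq0$.*

*Proof.* If $q$ is minimized at $v$, then $F_q$ is minimized at $0$, because $\Phi$ takes values in $\mathcal M$. So its gradient vanishes and its Hessian is positive semidefinite. Any $q$ equals $(q+cd)-cd$, and for large $c$ both $q+cd$ and $cd$ are minimized at $v$. □

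The hard instances weigh the attraction of a hidden labeling $y$ against a pull toward $\pm v$. Define

$$P(x)=1-\langle x,v\rangle^2,\qquad \ell_y(x)=\langle x,y\rangle-\langle x,v\rangle\langle y,v\rangle.$$

After the change of variables $x\mapsto xv$, $y\mapsto yv$ we have $v=\mathbf 1$ and $\ell_y(x)=\frac1n\sum_iy_i(x_i-\bar x)$. Since $\frac1n\sum_i|x_i-\bar x|=1-\bar x^2$, it follows that $|\ell_y|\le P\le1$. By (3), the number

$$\lambda(y)=\min\{\lambda\ge0:\ H[\ell_y^2]\preceq\lambda H[P]\}$$

is well defined and at most one. It is the weakest pull that keeps the Hessian from detecting $y$.

**Theorem 3.3.** *For every pencil of size $D$ and every $r\in(0,1)$,*

$$\mathbb E\lambda(y)\le\frac a{(1-r)^2}+\frac2{nr^2}.$$

We first deduce the lower bound from this inequality.

*Proof of Theorem 3.1(b).* We show the following statement, which is used again later.

> (∗) For every pencil $H$ of size $D$ at $v$ there is a nonconstant energy $f\ge0$ such that $H[f]\preceq0$ and $f(v)/\max f$ is at most (2).

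This suffices by Lemma 3.2, since for $f\ge0$ the relative value of $v$ is at most $f(v)/\max f$.

Let $\kappa=\mathbb E\lambda(y)/(1-2/n)$. Apply Theorem 3.3 with $r=n^{-1/3}$, and again with $r=1/2$ using $a\le2(\log D)/n$. This shows that $\kappa$ is at most (2). If $\kappa\ge1$, take $f=2-d$.

Otherwise, note that $\ell_y(y)^2=(1-\langle y,v\rangle^2)^2$ has mean at least $1-2/n$. So some $y\ne\pm v$ has $\lambda(y)\le\kappa\,\ell_y(y)^2$. Take

$$f=\ell_y^2+\lambda(y)(1-P). \tag{4}$$

Then $H[f]\preceq0$, $f(y)>0$, and $f(v)=\lambda(y)\le\kappa f(y)$. □

### 3.3. The Matrix Inequality

We now prove Theorem 3.3. Take $v=\mathbf 1$ and let $k_{ij}(x)=(x_i-\bar x)(x_j-\bar x)$. These energies vanish at $\pm\mathbf 1$, and $P$ is positive elsewhere. By (3), $\pm H[k_{ij}]\preceq cH[P]$ for some $c$, so each $H[k_{ij}]$ annihilates the kernel of $H[P]$.

If $H[P]=0$, then $\lambda\equiv0$. Otherwise restrict to the range of $H[P]$, which can only decrease $D$, and set

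$$K_{ij}=H[P]^{-1/2}H[k_{ij}]H[P]^{-1/2},\qquad Q_y=\frac1{n^2}\sum_{i,j}y_iy_jK_{ij}.$$

Then $\lambda(y)$ is the largest eigenvalue of $Q_y$. The symmetric matrices $K_{ij}=K_{ji}$ satisfy

$$\sum_jK_{ij}=0,\qquad\sum_iK_{ii}=nI,\qquad K_{ii}\succeq0,\qquad Q_y\succeq0,\qquad K_{ij}+I\succeq0. \tag{5}$$

The first two relations come from the identities $\sum_jk_{ij}=0$ and $\sum_ik_{ii}=nP$. The next two hold because $k_{ii}$ and $\ell_y^2$ are squares that vanish at $v$. The last is an average of triangle inequalities:

$$k_{ij}+P=\frac1n\sum_l(x_i-x_l)(x_j-x_l)\ge0.$$

The idea is to read the top eigenvector of $Q_y$ as a quantum message about $y$ on $\log_2D$ qubits. The function $R$ is also the rate in Nayak's (1999) bound for random access codes. That bound does not apply directly, because only products $y_iy_j$ are decoded and the $K_{ij}$ need not be contractions. Ben-Aroya et al. (2008) treat products, for bounded measurements and without the sharp constant.

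The first lemma replaces boundedness by (5). Its level-preserving part is a matrix-valued version of the Kikuchi matrices of Wein et al. (2019).

**Lemma 3.4.** *For every $w:\{\pm1\}^n\to\mathbb R^D$,*

$$\mathbb E\,w(x)^\top Q_xw(x)\le\frac2n\mathbb E\|w\|^2+\frac1n\sum_j\mathbb E\|w(x_{-j},1)-w(x_{-j},-1)\|^2.$$

*Proof.* Expand $w(x)=\sum_T\hat w_T\prod_{i\in T}x_i$. The left side equals

$$\frac1n\mathbb E\|w\|^2+\frac1{n^2}\sum_{i\ne j}\sum_T\hat w_T^\top K_{ij}\hat w_{T\triangle\{i,j\}}.$$

Let $w'$ be the complex function with coefficients $(\sqrt{-1})^{|T|}\hat w_T$. In the corresponding expansion of $\mathbb E\,w'^*Q_xw'$, the terms with $|T\cap\{i,j\}|=1$ are unchanged, and the other terms of the double sum change sign. This expectation is nonnegative because $Q_x\succeq0$. Adding it gives

$$\mathbb E\,w^\top Q_xw\le\frac2n\mathbb E\|w\|^2+\frac4{n^2}\sum_U\ \sum_{\substack{i,j\notin U\\i\ne j}}\hat w_{U\cup\{i\}}^\top K_{ij}\hat w_{U\cup\{j\}}.$$

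Fix $U$. Put $\xi_i=\hat w_{U\cup\{i\}}$ for $i\notin U$, and $\xi_i=0$ otherwise. With $N_{ij}=K_{ij}+I\succeq0$, the relations (5) give

$$\sum_{i\ne j}\xi_i^\top K_{ij}\xi_j\le\sum_{i,j}\xi_i^\top N_{ij}\xi_j\le\frac12\sum_{i,j}\big(\xi_i^\top N_{ij}\xi_i+\xi_j^\top N_{ij}\xi_j\big)=n\sum_i\|\xi_i\|^2.$$

The sum over $U$ is therefore at most $n\sum_T|T|\,\|\hat w_T\|^2$. By Parseval's identity,

$$4\sum_T|T|\,\|\hat w_T\|^2=\sum_j\mathbb E\|w(x_{-j},1)-w(x_{-j},-1)\|^2,$$

and the lemma follows. □

The second lemma converts these differences into entropy. Call a real positive definite matrix of trace one a *state*. Let $\eta(A)=\operatorname{tr}A\log A$, so that $-\log D\le\eta\le0$ on states. We use one result of quantum information theory (Lindblad, 1974): the relative entropy

$$S(B\|A)=\operatorname{tr}(B\log B-B\log A-B+A)$$

is jointly convex on pairs of positive definite matrices. It has two consequences. First,

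$$\iota(B_+,B_-)=\tfrac12\eta(B_+)+\tfrac12\eta(B_-)-\eta\big(\tfrac12(B_++B_-)\big)$$

is jointly convex, being the average of $S(B_\pm\|\frac12(B_++B_-))$. Second, so is

$$\Gamma(A,\Delta)=\frac{d^2}{dt^2}\eta(A+t\Delta)\Big|_{t=0}=\lim_{t\to0}\frac{2S(A+t\Delta\|A)}{t^2}=\sum_{p,q}\Delta_{pq}^2\frac{\log A_{pp}-\log A_{qq}}{A_{pp}-A_{qq}}.$$

The last formula is written in an eigenbasis of $A$, and the quotient is read as $1/A_{pp}$ for equal eigenvalues. Since $\Gamma(cA,c\Delta)=c\,\Gamma(A,\Delta)$ for $c>0$, the function $\Gamma$ is subadditive.

**Lemma 3.5.** *Let $A_s=A+s\Delta$, where $A_1$ and $A_{-1}$ are states, and let $g=\Gamma(A,\Delta)$. Then $g<1$, and for $0<r<1$,*

$$R(g)\le\iota(A_1,A_{-1}),\qquad\big\|\sqrt{A_r}-\sqrt{A_{-r}}\big\|_F^2\le\frac{r^2g}{1-r}.$$

The first inequality is a matrix form of the high-noise limit of the entropy inequality of Wyner and Ziv (1973). The second uses the Stroock–Varopoulos comparison.

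*Proof.* Fix $s\in[0,1]$ and let $G(s)=\frac12\Gamma(A_s,\Delta)+\frac12\Gamma(A_{-s},\Delta)$. Whenever $b+sc=1$,

$$(A,\Delta)=\tfrac12(A_s,\ b\Delta+cA_s)+\tfrac12(A_{-s},\ b\Delta-cA_{-s}).$$

Since $\operatorname{tr}\Delta=0$, the formula for $\Gamma$ gives $\Gamma(A_{\pm s},b\Delta\pm cA_{\pm s})=b^2\Gamma(A_{\pm s},\Delta)+c^2$. By convexity, $g\le b^2G(s)+c^2$. The choice $b=1/(1+s^2G(s))$, $c=sG(s)b$ yields $g\le G(s)/(1+s^2G(s))$. Hence $g<1$ and $G(s)\ge g/(1-s^2g)$. Taylor's formula now gives

$$\iota(A_1,A_{-1})=\int_0^1(1-s)G(s)\,ds\ge\sum_{m\ge1}g^m\int_0^1(1-s)s^{2m-2}ds=R(g).$$

For positive numbers, $(\sqrt b-\sqrt c)^2\le\frac14(b-c)(\log b-\log c)$ by Cauchy–Schwarz. Apply this to each pair of eigenvalues of $A_r$ and $A_{-r}$, and sum with weights equal to the squared inner products of their eigenvectors. This gives

$$\big\|\sqrt{A_r}-\sqrt{A_{-r}}\big\|_F^2\le\frac14\operatorname{tr}\big[(A_r-A_{-r})(\log A_r-\log A_{-r})\big]=\frac r2\int_{-r}^r\Gamma(A_s,\Delta)\,ds.$$

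Finally $A_s=(1-|s|)A+|s|A_{\pm1}$. Subadditivity gives $\Gamma(A_s,\Delta)\le\Gamma((1-|s|)A,\Delta)\le g/(1-r)$ for $|s|\le r$. □

It remains to bound the entropy summed over all coordinates. We do so by comparing noise with erasure, in the spirit of Samorodnitsky (2016).

*Proof of Theorem 3.3.* Assign a state $\sigma(y)$ to each labeling, and let $\beta=\mathbb E\operatorname{tr}(\sigma(y)Q_y)$. The supremum of $\beta$ over all assignments is $\mathbb E\lambda(y)$, so it suffices to bound $\beta$. Extend $\sigma$ multilinearly to $[-1,1]^n$, where its values are still states.

The matrix $Q_x-I/n$ is homogeneous of degree two in $x$. Hence

$$\mathbb E\operatorname{tr}(\sigma(rx)Q_x)=\frac1n+r^2\Big(\beta-\frac1n\Big)\ge r^2\beta.$$

Let $g_j(x)$ and $\iota_j(x)$ be the quantities of Lemma 3.5 for the pair $A_{\pm1}=\sigma(rx_{-j},\pm1)$. Put $g^*=\frac1n\sum_j\mathbb Eg_j$. Apply Lemma 3.4 to each column of $\sqrt{\sigma(rx)}$, sum over the columns, and use Lemma 3.5. This gives

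$$r^2\beta\le\frac2n+\frac{r^2g^*}{1-r}. \tag{6}$$

For $t\in[0,1]$, let $b^t$ have independent coordinates, each equal to a uniform sign with probability $t$ and to zero otherwise. Differentiating one coordinate at a time gives

$$\frac d{dt}\mathbb E\,\eta(\sigma(b^t))=\sum_j\mathbb E\,\iota\big(\sigma(b^t_{-j},1),\sigma(b^t_{-j},-1)\big).$$

For $t\ge r$, generate $b^t$ from a uniform $x$ as follows. Independently for each $i$, take $x_i$ with probability $r$, a fresh sign with probability $t-r$, and zero otherwise. By multilinearity, the conditional mean of $\sigma(b^t_{-j},\pm1)$ given $x$ is $\sigma(rx_{-j},\pm1)$. By joint convexity of $\iota$, the derivative above is at least $\sum_j\mathbb E\iota_j$. Integrating over $[r,1]$ yields

$$(1-r)\sum_j\mathbb E\iota_j\le\log D.$$

Convexity of $R$ and Lemma 3.5 now give

$$R((1-r)g^*)\le(1-r)R(g^*)\le\frac{1-r}n\sum_j\mathbb E\iota_j\le\frac{\log D}n.$$

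Thus $g^*\le a/(1-r)$, and the theorem follows from (6). □

## 4. Restricted Classes of Models

The previous section allowed arbitrary energies. We now show that the obstruction holds for most hidden labelings, and that it persists in standard subclasses.

Fix a pencil at $v$. Changing one coordinate of $y$ changes $\ell_y$ by at most $4/n$, and hence changes $\ell_y^2$ by at most $8P/n$. By (3), it changes $\lambda(y)$ by at most $8/n$. The bounded differences inequality and Theorem 3.3 give

$$\Pr\big[\lambda(y)>a+Cn^{-1/3}+t\big]\le e^{-nt^2/32}. \tag{7}$$

In particular, some $y$ has $\lambda(y)\le a+O(n^{-1/3})$ and $|\langle y,v\rangle|,|\bar y|\le\omega$, where $\omega=\Theta(n^{-1/2})$. Call such a $y$ *typical*.

For any labeling $c$ with $\langle c,v\rangle=s$, we have

$$\langle x,c\rangle^2-s^2=\ell_c^2+2s\langle x,v\rangle\ell_c-s^2P.$$

Using $|\ell_c|\le P$ and (3), we obtain

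$$-3|s|\,H[P]\preceq H[\langle\cdot,c\rangle^2]\preceq(\lambda(c)+2|s|)\,H[P]. \tag{8}$$

As a first example, consider the two-pattern Hopfield energy $\langle x,y\rangle^2+\gamma\langle x,v\rangle^2$ with uniform $y$, and fix any parameter value representing $v$. If $\gamma\ge a+\epsilon$ for a fixed $\epsilon>0$, then (7) and (8) show that it is a second-order point with probability $1-e^{-\Omega(n)}$.

### 4.1. Max-Cut and Metric Labeling

**Theorem 4.1.** *Let $D\ge n+1$. Among tight relaxations of size at most $D$, the best worst-case approximation ratio of second-order points for Max-Cut with nonnegative weights is $(1+a)/2+O(n^{-1/3})$.*

The ratio is $1/2+o(1)$ whenever $D=2^{o(n)}$. The ratio $0.878$ of Goemans and Williamson (1995) requires $a\ge0.756-o(1)$, and so $D>2^{0.65n}$ for large $n$.

*Proof.* A cut function satisfies $\mathbb Ef\ge\frac12\max f$, so Theorem 3.1(a) attains the stated ratio.

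Conversely, choose $v$ with $|\bar v|\le1/n$, a point representing $v$, and a typical $y$. Put $\gamma=\lambda(y)+8\omega$. If $\gamma>1$ there is nothing to prove. Otherwise the weights $w_{ij}=(1-y_iy_j)(1-\gamma v_iv_j)$ are nonnegative. Their cut function is proportional to

$$f(x)=\frac1{n^2}\sum_{i,j}w_{ij}(1-x_ix_j)=c_0-\langle x,\mathbf 1\rangle^2+\langle x,y\rangle^2+\gamma\langle x,v\rangle^2-\gamma\langle x,yv\rangle^2.$$

The pairwise overlaps of $\mathbf 1,y,v,yv$ are at most $\omega$ in absolute value. Hence $c_0=1+O(\omega^2)$, and (8) gives

$$H[f]\preceq(\lambda(y)+8\omega-\gamma)H[P]=0.$$

On the other hand, $f(v)=1+\gamma+O(\omega^2)$ and $f(y)=2+O(\omega^2)$. □

In metric labeling one minimizes a nonnegative cost, so second-order points are taken for its negative.

**Theorem 4.2.** *Fix $\epsilon>0$ and let $n$ be large. For every tight relaxation of size at most $2^{(1-\epsilon)n}$, there is a two-label metric labeling instance with optimal cost zero and a second-order point of positive cost.*

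*Proof.* Take $v=\mathbf 1$ and a typical $y$. Replacing $y$ by $-y$ if necessary, assume $\bar y\ge0$. Since $a$ is bounded away from one, $\delta=1-\lambda(y)-2\bar y$ is positive. The cost

$$q(x)=\frac1{n^2}\sum_{i,j}(1+y_iy_j)(1-x_ix_j)+\delta(1-\langle x,y\rangle)$$

has nonnegative Potts weights and nonnegative node costs. Moreover $q(y)=0<q(\mathbf 1)$.

The first term of $q$ equals $P+\bar y^2-\langle x,y\rangle^2$. Also $\langle x,y\rangle-\bar y=\ell_y-(1-\bar x)\bar y\le P$, with equality at $\mathbf 1$. By (3) and (8),

$$H[q]\succeq(1-\lambda(y)-2\bar y-\delta)H[P]=0.\qquad\square$$

### 4.2. Sparse Graphs and Larger Label Sets

Structured mean field families are designed for a particular graph. On a good expander this does not help. As before, we require all pairwise moments to be $C^2$, including those of non-edges. This holds for every $C^2$ family of distributions.

**Theorem 4.3.** *Let $G$ be a regular graph whose normalized adjacency matrix $W$ has all but its top eigenvalue in $[-\zeta,\zeta]$. For every relaxation of size $D$ that attains a vertex, some energy with edges in $G$ has a second-order point of relative value at most $a+O(\zeta+n^{-1/3})$.*

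Together with Theorem 3.1(a), this determines the trade-off to any fixed accuracy on good expanders of sufficiently large constant degree.

*Proof.* We may assume that $\zeta+n^{-1/3}$ is small and, after changing signs, that $v=\mathbf 1$. Write $W=\mathbf 1\mathbf 1^\top/n+B$, so that $\|B\|\le\zeta$ and $B\mathbf 1=0$. For a typical $y$, define

$$f(x)=\frac1n(yx)^\top W(yx)+\frac\gamma nx^\top Wx-p(x),\qquad p(x)=\frac2n\sum_i|(By)_i|\,(2-x_i-\bar x).$$

The function $p$ is affine and vanishes at $\mathbf 1$. Since $\|By\|_1\le\zeta n$, it takes values in $[0,8\zeta]$.

Write $x=\bar x\mathbf 1+\xi$, so that $\|\xi\|^2=nP$ and $|\xi_i|\le2-x_i-\bar x$. Expanding gives

$$\frac1n(yx)^\top B(yx)-\frac1ny^\top By\le2\zeta P+p(x),\qquad\frac1nx^\top Wx\le1-(1-\zeta)P,$$

both with equality at $\mathbf 1$. By (3) and (8), we have $H[f]\preceq0$ for $\gamma=(\lambda(y)+2\omega+2\zeta)/(1-\zeta)$.

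The energy $f$ is uniformly within $O(\zeta)$ of $\langle x,y\rangle^2+\gamma\bar x^2$. The latter has mean $O(1/n)$, maximum at least one, and value $\gamma+O(1/n)$ at $\mathbf 1$. The claim follows. □

For $k$ labels, map the label set onto $\{\pm1\}^b$ with $b=\lfloor\log_2k\rfloor$. A pairwise energy on the resulting $nb$ bits is a pairwise energy on the original variables, with the same maximum. The Hessians at a vertex therefore form a pencil on $nb$ bits. By (∗), a smooth $k$-label relaxation that attains a vertex has guarantee at most $8(1+\log D)/(nb-2)$. Any constant positive guarantee thus requires $k^{\Omega(n)}$ parameters.

## 5. Stability of the Lower Bound

A second-order point need not be a local maximum, and some families only approach the vertices. This section addresses both issues. We work in local coordinates.

**Theorem 5.1.** *Suppose that $\Phi(0)=\phi(v)$, and that near $0$ we have $F_d(u)\ge c\operatorname{dist}(u,\{F_d=0\})^2$ for some $c>0$. Then Theorem 3.1(b) holds with local maxima in place of second-order points.*

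The hypothesis says that the expected Hamming distance from $v$ grows quadratically as one leaves the set of parameters representing $v$.

*Proof.* Take $f$ from (∗). For $u$ near $0$, let $u'$ be a nearest zero of $F_d$. Then $\Phi(u')=\phi(v)$, so $\nabla F_f(u')=0$ by Lemma 3.2. The Hessian of $F_f$ is continuous, and is negative semidefinite at $0$. Hence, as $u\to0$,

$$F_f(u)-f(v)\le o(\|u-u'\|^2)\le o(F_d(u)).$$

So $0$ is a local maximum for $f-\epsilon d$ for every $\epsilon>0$. Now let $\epsilon\to0$. □

Without the growth condition, more can still be said for families given by squared amplitudes. These include quantum circuits. They also include finite Bayesian networks with latent variables, when each conditional distribution is written as the squared entries of a unit vector.

**Theorem 5.2.** *Let $m\ge1$, and let $\Phi(u)$ be the moment vector of the distribution $x\mapsto\|\psi_x(u)\|^2$, where each $\psi_x$ is a $C^{m+1}$ map into a Euclidean space. Suppose $\Phi(0)=\phi(v)$. Then there is an energy $f$ for which $0$ has relative value at most $9(1+m\log(D+1))/(n-2)$, and*

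$$F_f(u)\le F_f(0)+O(\|u\|^{2m+2})\quad\text{as }u\to0.$$

For polynomial $D$, this gives a point of relative value $o(1)$ with no ascent up to any prescribed order $o(n/\log n)$.

*Proof.* Write the degree-$m$ Taylor polynomial of $\psi_x$ as $B_xM(u)$. Here $M(u)$ lists the monomials of degree at most $m$, of which there are at most $(D+1)^m$. Then

$$H[q]=\sum_{x\ne v}(q(x)-q(v))B_x^\top B_x$$

is a pencil at $v$. Take $f_0$ from (∗), and put $f=f_0-\epsilon d$ with $\epsilon>0$ small enough that the bound on the relative value holds.

Let $e_x=\psi_x-B_xM=O(\|u\|^{m+1})$. Since $M^\top H[f_0]M\le0$,

$$F_f(u)-F_f(0)\le\sum_{x\ne v}\Big(O\big(\|\psi_x\|\|e_x\|+\|e_x\|^2\big)-\epsilon d(x)\|\psi_x\|^2\Big).$$

Each $d(x)$ is positive, so completing the square bounds each term by $O(\|e_x\|^2)$. □

**Theorem 5.3.** *Let $\Phi$ be a $C^3$ map from the unit ball of $\mathbb R^D$ into $\mathcal M$, whose coordinates have second and third directional derivatives bounded by $L\ge1$. Suppose $\|\Phi(0)-\phi(v)\|_\infty\le\delta$ with $0<\delta\le1$, and put $\tau=3n^2(L^2\delta)^{1/3}$. Then some energy $f$ with values in $[0,1]$ and maximum $1-O(1/n)$ satisfies*

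$$F_f(0)\le a+O(n^{-1/3})+\tau,\qquad\|\nabla F_f(0)\|\le\tau,\qquad\nabla^2F_f(0)\preceq\tau I.$$

*Proof.* Let $q\ge q(v)=0$. Then $F_q\ge0$. By (1), $F_q(0)\le n^2\delta\,\mathbb Eq$, and the second and third directional derivatives of $F_q$ are bounded by $n^2L\,\mathbb Eq$.

Let $u$ be a unit vector. Expanding $F_q(tu)\ge0$ with $t=(\delta/L)^{1/2}$ gives $\|\nabla F_q(0)\|\le\frac\tau2\mathbb Eq$. Expanding $F_q(tu)+F_q(-tu)\ge0$ with $t=(\delta/L)^{1/3}$ gives $\nabla^2F_q(0)\succeq-\tau(\mathbb Eq)I$. Consequently

$$H[q]=\nabla^2F_q(0)+\tau(\mathbb Eq-q(v))I$$

defines a pencil at $v$.

Take $f$ as in (4) with a typical $y$. Then $0\le f\le1$ and $f(y)\ge1-O(1/n)$. The bounds above, applied to $q=\ell_y^2$ and $q=P$, give the first two claims. The third follows from $H[f]\preceq0$. □

## 6. Conclusions

This paper has determined how the worst second-order point of a smooth tight inner relaxation can improve with its size, for binary pairwise models. A guarantee $\alpha$ costs $e^{(R(\alpha)+o(1))n}$ parameters, and mean field mixed with a random codebook attains this rate. The same curve governs Max-Cut and, up to the spectral error, models on sparse expanders.

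The results assert that poor second-order points exist. They do not bound the probability that a particular algorithm reaches one. They also do not cover relaxations built from the weights, regularized objectives, domains with degenerate constraints, or families that stay far from every vertex. A subexponential method whose second-order points all achieve a constant guarantee must therefore use one of these features, give up smoothness, or leave the marginal polytope.
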